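\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title[Reproducibility Certifies Cross-Split Inference]{Reproducibility Certifies Cross-Split Inference:\\ Bounded Scores and Three or More Folds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cross-validated or cross-fit estimate changes when its folds are redrawn. We ask what can be concluded when it barely changes. Suppose that the data are i.i.d., the score is bounded, and the number of equal folds is fixed and at least three. The learner is deterministic and symmetric, but otherwise arbitrary. Consider the data sets on which two random partitions give estimates within $\varepsilon/\sqrt n$ of each other with probability at least $1-\varepsilon$, where $\varepsilon\ge n^{-1/2}$. On this event, the usual normal approximation to the root-$n$ error, about the average risk of the fitted models, holds up to mean squared error $O(1/\log(1/\varepsilon))$. The rate is sharp and boundedness cannot be dropped. For square-integrable scores whose mean does not depend on the fitted model, we also find the best constant by which the expected variance across partitions bounds the mean squared remainder of the linear approximation.

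\medskip
\noindent\textbf{Keywords:} Cross-Fitting, Cross-Validation, Reproducibility, Algorithmic Stability

\noindent\textbf{JEL:} C12, C14, C52
\end{abstract}
\maketitle

\section{Introduction}

Cross-validation and cross-fitting use every observation both to train models and to evaluate them. The standard error reported with these estimates treats the held-out scores as independent. This is justified when the learner is stable, and can be badly wrong when it is not. For a black-box learner, the researcher rarely knows which case applies.

One thing can always be checked: whether the estimate moves when the folds are redrawn. Ritzwoller and Romano (2023) study this residual randomness. They bound it for stable learners, and they point out that, when it is large, the linear approximation behind the usual interval is in doubt. Is there a converse? If the estimate stays put as the seed changes, can the interval be trusted?

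There are two reasons to expect that it cannot. The check sees one number per partition, in which the changes in the fitted models may cancel. It also sees one data set, on which a learner may be lucky in the same way in every fold.

We give two answers, both for i.i.d.\ data and deterministic, symmetric learners. The first concerns square-integrable scores whose mean does not depend on the fitted model. Here, the mean squared remainder of the linear approximation is at most a constant times the expected variance across partitions. With $k\ge4$ large folds, the best constant is about $k$.

The second answer is our main result, and concerns the data set actually observed. Let the score be bounded and let $k\ge3$ be fixed. Consider the probability that the estimate is reproducible to tolerance $\varepsilon/\sqrt n$ and that the usual interval, widened by a vanishing amount, misses the average risk of the fitted models. We show that this probability is at most the nominal level, plus a term that vanishes as $\varepsilon\to0$ and $n\to\infty$, uniformly over distributions and learners. Thus, stability assumptions can be replaced by a condition that is checked by rerunning the program.

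Section \ref{sec:remainder} introduces the setting and gives the first answer. Section \ref{sec:certificate} gives the second, and shows that unconditional reproducibility forces a form of stability. Section \ref{sec:analysis} explains the argument and shows that its logarithmic rate is optimal. Section \ref{sec:practice} discusses practice and the cases left open.

The difficulty in the main result is that the set of reproducible data sets is arbitrary. After conditioning on it, the observations are dependent and orthogonal decompositions are unavailable. We use an identity involving four partitions to show that the learner is nearly additive within each reproducible data set. We then use reverse hypercontractivity to show that one additive function serves for nearly all of these data sets.

\subsection{Related Literature}

We take the framework, and the definition of reproducibility, from Ritzwoller and Romano (2023). They, and Williams and Schuler (2026), give methods for reducing residual randomness. We use its size as evidence about sampling error.

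Central limit theorems for cross-split statistics are given by Chernozhukov et al.\ (2018), Bayle et al.\ (2020), Austern and Zhou (2025), and Fava (2025); see Lei (2025) for a review. These assume that the learner is stable or convergent. Fava (2026) allows non-negligible correlation between folds, under a weaker stability condition and a locality condition. All of these conditions concern the behavior of the learner on samples that are not observed. Kim and Barber (2023) and Luo and Barber (2024) show that black-box tests of stability have little power. Cory-Wright and G\'omez (2025) give a generalization bound in terms of an empirical stability of the fitted models. Our condition involves only the final estimate, and our conclusion retains the normal quantile.

For arbitrary learners, Du et al.\ (2026) and Pintelas (2026) find the largest possible ratio of the mean squared error of cross-validation to its naive estimate. It has order $k$. Theorem \ref{thm:l2} uses the same decomposition as these papers, and the count of singleton folds that appears in Du et al.\ (2026), but compares different quantities. Du et al.\ (2026) also show that, at small levels, a fixed multiple of the naive interval must be about $\sqrt k$ times wider to cover for every learner. They observe that the folds do not reveal this failure, because one lucky model wins in all of them. Theorem \ref{thm:main} limits the probability of such hidden failures.

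Our proof borrows from property testing. Four-point tests of additivity are studied by Dinur and Golubev (2019). Reverse hypercontractivity on general product spaces is due to Mossel et al.\ (2013), and is used to pass from local to global agreement by Dinur and Livni Navon (2017) and Dikstein and Hopkins (2024). The principle that a nearly bounded linear function depends mainly on a few coordinates is familiar from Montgomery-Smith (1990) and Friedgut et al.\ (2002). We prove the versions of these tools that we need.

\section{Residual Randomness and the Remainder}\label{sec:remainder}

\subsection{Setting}

The data are $D=(D_i)_{i=1}^n$, where $n=kb$. A cross-split $\sr=(\sfs_j)_{j=1}^k$ is a partition of $[n]=\{1,\dots,n\}$ into folds of size $b$. We write $\tilde\sfs$ for the complement of $\sfs$ and $m=n-b$ for its size. Unless stated otherwise, cross-splits are drawn uniformly, independently of each other and of $D$.

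Let $\psi(z,Y)$ be the score, at the point $z$, of the model fitted to a training sample $Y$ of size $m$. It may be a prediction loss or an estimated influence function.

\begin{assumption}\label{as:basic}
The observations are i.i.d.\ with law $P$ on a standard Borel space. The score $\psi(z,Y)$ is a measurable function that is invariant to permutations of $Y$.
\end{assumption}

\noindent Both $P$ and $\psi$ may depend on $n$. The cross-split statistic is
\[
a(\sr,D)=\frac1k\sum_{j=1}^kT(\sfs_j,D),\quad\text{where}\quad T(\sfs,D)=\frac1b\sum_{i\in\sfs}\psi(D_i,D_{\tilde\sfs}).
\]
Its target, the average risk of the fitted models, and its usual variance estimate are
\[
\theta(\sr,D)=\frac1k\sum_{j=1}^k\int\psi(z,D_{\tilde\sfs_j})\,dP(z),\qquad
\hat\sigma^2=\frac1n\sum_{j=1}^k\sum_{i\in\sfs_j}\big(\psi(D_i,D_{\tilde\sfs_j})-T(\sfs_j,D)\big)^2 .
\]
We write $\Delta=\sqrt n\,(a(\sr,D)-\theta(\sr,D))$ for the scaled error. The centered score
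\[
f(Y)=\psi(\cdot,Y)-\int\psi(z,Y)\,dP(z)
\]
is treated as a random element of $L^2(P)$, with norm $\|\cdot\|$. Its mean is the function $\phi=\E f(Y)$. Throughout, $z_\alpha$ is the $\alpha$ quantile of the standard normal c.d.f.\ $\Phi$, and $x\lesssim y$ means that $x\le Cy$ for a constant $C$ that depends only on $k$.

\subsection{A Sharp Comparison}

Call the score \emph{unbiased} if $\int\psi(z,Y)\,dP(z)$ equals the same number $\theta$ for every $Y$. An example is the augmented inverse propensity score in an experiment with known treatment probabilities. The remainder of the linear approximation is then
\[
R(\sr,D)=a(\sr,D)-\theta-\frac1n\sum_{i=1}^n\phi(D_i).
\]
Ritzwoller and Romano (2023, Section 3.1) note that $\E R^2$ is at least the expectation of the residual variance $v_{1,k}(D)=\Var(a(\sr,D)\mid D)$. To state the reverse inequality, let $U_d$ be the number of folds of $\sr$ that contain exactly one element of $[d]$.

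\begin{theorem}\label{thm:l2}
Suppose that Assumption \ref{as:basic} holds, $k\ge2$, $b\ge3$, and the score is unbiased and square integrable. Then
\begin{equation}\label{eq:l2}
\E[R(\sr,D)^2]\le\kappa_{n,k}\,\E[v_{1,k}(D)],\quad\text{where}\quad
\kappa_{n,k}=\max_{2\le d\le m+1}\frac{\E U_d^2}{\Var(U_d)}<\infty ,
\end{equation}
and no smaller constant is possible. For each $k\ge4$, we have $\kappa_{n,k}=(n-1)/(b-1)$ for all sufficiently large $n$. As $n\to\infty$, we have $\kappa_{n,2}\to4$ and $\kappa_{n,3}\to189/61$.
\end{theorem}

\noindent Hence, for unbiased scores and fixed $k$, the statistic is asymptotically linear in mean square if and only if $n\E v_{1,k}(D)\to0$.

The constant also measures what aggregation can leave behind. The average over a fixed number $g$ of cross-splits has mean squared remainder
\begin{equation}\label{eq:agg}
\E R^2-(1-1/g)\,\E v_{1,k}(D)\le(\kappa_{n,k}-1+1/g)\,\E v_{1,k}(D),
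\end{equation}
and equality is possible. With ten large folds, removing all of the residual randomness may remove only a tenth of the mean squared remainder.

\section{Reproducibility as a Certificate}\label{sec:certificate}

Theorem \ref{thm:l2} excludes most prediction losses, and it involves an expectation over data sets that are not observed. We now remove both restrictions, for bounded scores.

\begin{defn}\label{def:rep}
Let $A_\varepsilon$ be the set of data sets $D$ for which
\[
\PP\big\{\sqrt n\,|a(\sr,D)-a(\sr',D)|\ge\varepsilon\mid D\big\}\le\varepsilon .
\]
\end{defn}

\noindent In the terminology of Ritzwoller and Romano (2023), these are the data sets on which a \emph{single} cross-split is $(\varepsilon/\sqrt n,\varepsilon)$-reproducible.

\subsection{Validity}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:basic} holds, $k\ge3$, and $|\psi|\le1$. For each $\varepsilon$ in $[n^{-1/2},1/2]$, there is a standard normal variable $Z$, on an extension of the probability space, such that
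\begin{equation}\label{eq:main}
\E\big[(\Delta-\hat\sigma Z)^2\,\I\{D\in A_\varepsilon\}\big]\lesssim\frac1{\log(1/\varepsilon)} .
\end{equation}
\end{theorem}

\noindent No lower bound on the probability of $A_\varepsilon$ is required. Membership in $A_\varepsilon$ can be checked by simulation.

\begin{cor}\label{cor:check}
Under the conditions of Theorem \ref{thm:main}, draw cross-splits $\sr_1,\dots,\sr_g$ and compute $\Delta$ and $\hat\sigma$ from $\sr_1$. For all $\alpha$ in $(0,1)$ and $t>0$,
\[
\PP\Big\{\max_{i,l}|a(\sr_i,D)-a(\sr_l,D)|<\frac{\varepsilon}{\sqrt n},\ |\Delta|>z_{1-\alpha/2}\,\hat\sigma+t\Big\}
\le\alpha+\frac{C}{t^2\log(1/\varepsilon)}+e^{-\varepsilon\lfloor g/2\rfloor},
\]
where $C$ depends only on $k$.
\end{cor}

\noindent If $\varepsilon\to0$, $\varepsilon g\to\infty$, and $t=\log^{-1/3}(1/\varepsilon)$, then the bound converges to $\alpha$. It controls the joint probability that the check is passed and the interval fails. It is not a statement about coverage conditional on passing.

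The corollary does not conflict with the hardness of testing stability. A learner may behave erratically only when it sees a value of probability $1/n$. This is the type of example used by Kim and Barber (2023), and it passes the check on a constant fraction of samples. The learner is unstable, but the interval is reliable on those samples. The proof shows that, in essence, this is the only way in which an unstable learner can pass.

\subsection{The Necessity of Stability}

If reproducibility holds unconditionally, this exception disappears.

\begin{theorem}\label{thm:stable}
Suppose that Assumption \ref{as:basic} holds, $k\ge3$, $|\psi|\le1$, and $\varepsilon$ is in $[n^{-1/2},1/2]$. If $\PP\{\sqrt n\,|a(\sr,D)-a(\sr',D)|\ge\varepsilon\}\le\varepsilon$, then
\begin{equation}\label{eq:stable}
\E\|f(Y)-\phi\|^2\lesssim\frac1{\log(1/\varepsilon)} .
\end{equation}
\end{theorem}

\noindent When the variance of the score stays away from zero, convergence of the left-hand side to zero is the conditional variance convergence condition of Bayle et al.\ (2020). Conditioning on each training sample in turn gives the standard bound
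\[
\E\Big(\Delta-n^{-1/2}\sum_{i=1}^n\phi(D_i)\Big)^2\le k\,\E\|f(Y)-\phi\|^2 .
\]
Consequently, for bounded, unbiased scores and fixed $k\ge3$, three properties are equivalent: $\sqrt n(a(\sr,D)-a(\sr',D))\to0$ in probability, $\sqrt nR\to0$ in probability, and $\E\|f(Y)-\phi\|^2\to0$. When they hold, $\PP\{D\in A_\varepsilon\}\to1$ if $\varepsilon\to0$ slowly enough.

\section{Theoretical Analysis}\label{sec:analysis}

\subsection{Outline of the Argument}

Exchange a block of observations between folds one and two, and another block between folds one and three. Making or omitting each exchange gives four cross-splits. In the alternating sum of the four estimates, every fold but the first cancels. What remains is a held-out average of a second difference of the fitted score. Such an average is unlikely to be small unless the second difference is small in $L^2(P)$. So, within a reproducible data set, $f(Y)$ is nearly a sum of contributions from blocks of $Y$.

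These contributions might depend on the data set. However, any two sets of data sets with non-negligible probability contain members that share most of their observations. This forces the contributions to agree. A sum of many small independent contributions cannot stay bounded unless its variance is small, so only a small fraction of unusual blocks can matter. Conditional on those blocks, the fitted models are nearly fixed, and the ordinary central limit theorem applies.

\subsection{Sharpness}

Exactly additive learners show the limits of this argument. Let the observations be fair signs, put $w(Y)=m^{-1/2}\sum_{y\in Y}y$, and consider
\begin{equation}\label{eq:example}
\psi_\tau(x,Y)=x\,(1+\tau w(Y))+\tau\frac{\sqrt m}{b}\,w(Y)^2 .
\end{equation}
With $S=\sum_iD_i$, we have $bT(\sfs,D)=\sum_{i\in\sfs}D_i+\tau Sw(D_{\tilde\sfs})$. Therefore,
\[
a(\sr,D)=\frac Sn+\tau\frac{(k-1)S^2}{n\sqrt m},
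\]
which does not depend on $\sr$. Movements in the risk exactly offset movements in the evaluation error. Du et al.\ (2026, Proposition 2) use a linear cancellation of this kind, under which the naive standard error remains correct. The quadratic version defeats the normal approximation.

\begin{theorem}\label{thm:sharp}
Fix $k\ge3$ and $\alpha$ in $(0,1)$. The following hold for scores satisfying Assumption \ref{as:basic}.

\noindent\textbf{(i)} There is a sequence of scores, with each moment bounded uniformly in $n$, such that $a(\sr,D)$ does not depend on $\sr$ and $\liminf_n\PP\{\Delta<-z_{1-\alpha}\hat\sigma\}>\alpha$.

\noindent\textbf{(ii)} There is a constant $c_0>0$ with the following property. For all sufficiently small $\varepsilon$, and all $n$ sufficiently large given $\varepsilon$, some score with $|\psi|\le1$ satisfies $\PP\{a(\sr,D)\ne a(\sr',D)\}\le\varepsilon$ and
\[
\PP\{D\in A_\varepsilon,\ \Delta<-z_{1-\alpha}\hat\sigma\}\ge\alpha+\frac{c_0}{\sqrt{\log(1/\varepsilon)}} .
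\]
For this score, the left-hand sides of \eqref{eq:main} and \eqref{eq:stable} are at least $c_0/\log(1/\varepsilon)$, for every choice of the standard normal variable $Z$.
\end{theorem}

\section{Recommendations for Practice}\label{sec:practice}

We recommend reporting the residual randomness of a single cross-split, even when the final estimate averages many. Aggregation makes any statistic reproducible. Only the variation before aggregation carries the information used here.

For unbiased scores and $k\ge4$, the quantity to compare with the squared standard error is $k\,v_{1,k}(D)$. With ten folds, a standard deviation across seeds of one third of the standard error may look harmless. By the sharpness of \eqref{eq:agg}, it is compatible with an aggregated remainder as large as the standard error itself.

For general bounded scores, Theorem \ref{thm:main} is a qualitative guarantee. We have not computed its constant, and Theorem \ref{thm:sharp} shows that its slow rate cannot be improved without further restrictions. The error bound is absolute, so it is uninformative when the variance of the score vanishes quickly, as in comparisons of nearly identical models.

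Our proof of Theorem \ref{thm:main} needs a third fold, and we do not know whether the result holds for $k=2$. We also have not treated a growing number of folds or learners with internal randomness.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Austern, M. and Zhou, W. (2025). Asymptotics of cross-validation. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 61:2804--2865.

Bayle, P., Bayle, A., Janson, L., and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{NeurIPS}, 33:16339--16350.

Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68.

Cory-Wright, R. and G\'omez, A. (2025). Stability regularized cross-validation. arXiv:2505.06927.

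Dikstein, Y. and Hopkins, M. (2024). Chernoff bounds and reverse hypercontractivity on HDX. arXiv:2404.10961.

Dinur, I. and Golubev, K. (2019). Direct sum testing: The general case. arXiv:1904.12747.

Dinur, I. and Livni Navon, I. (2017). Exponentially small soundness for the direct product Z-test. \emph{Computational Complexity Conference}.

Du, H., Liu, Z., Li, X., and Guo, B. (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

Fava, B. (2025). Training and testing with multiple splits: A central limit theorem for split-sample estimators. arXiv:2511.04957.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

Friedgut, E., Kalai, G., and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.}, 29:427--437.

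Kim, B. and Barber, R. F. (2023). Black-box tests for algorithmic stability. \emph{Inf. Inference}, 12. arXiv:2111.15546.

Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

Liu, J., van Handel, R., and Verd\'u, S. (2020). Second-order converses via reverse hypercontractivity. \emph{Math. Stat. Learn.}, 2:103--163.

Luo, Y. and Barber, R. F. (2024). Is algorithmic stability testable? A unified framework under computational constraints. arXiv:2405.15107.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109:517--522.

Mossel, E., Oleszkiewicz, K., and Sen, A. (2013). On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 23:1062--1097.

Pintelas, E. (2026). The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595.

Ritzwoller, D. M. and Romano, J. P. (2023). Reproducible aggregation of sample-split statistics. arXiv:2311.14204.

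Williams, N. and Schuler, A. (2026). Improving reproducibility by controlling random seed stability in machine learning based estimation via bagging. arXiv:2604.17694.

\endgroup

\appendix

\section{Proof of Theorem \ref{thm:l2}}

\subsection{The Inequality}

Apply the Hoeffding decomposition to $f(Y)(z)$ as a function of $Y$. For $B\subseteq[n]$ with $2\le|B|\le m+1$ and $i\in B$, let $H_{B,i}$ be the component of order $|B|-1$, evaluated at the test point $D_i$ and the training points $D_{B\setminus\{i\}}$. As $f$ is centered in $z$, this variable has mean zero in each coordinate of $B$ given the others. Variables with different sets $B$ are therefore orthogonal.

Let $I_{B,i}$ indicate that $i$ is the only element of $B$ in its fold. Then
\[
nR=\sum_B\sum_{i\in B}I_{B,i}H_{B,i},
\]
and $\sum_{i\in B}I_{B,i}$ has the law of $U_{|B|}$. Put $\bar H_B=|B|^{-1}\sum_{i\in B}H_{B,i}$. By exchangeability, $\E[\bar H_BH_{B,i}]$ does not depend on $i$, so $\bar H_B$ is orthogonal to each $H_{B,i}-\bar H_B$. Hence,
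\[
n^2\E R^2\ge\sum_B\E[U_{|B|}^2]\,\E\bar H_B^2
\qquad\text{and}\qquad
n\E[R\mid D]=\sum_B\E[U_{|B|}]\,\bar H_B .
\]
Since $(\E U_d)^2\le(1-1/\kappa_{n,k})\E U_d^2$, we obtain
\[
\E v_{1,k}(D)=\E R^2-\E\big[\E[R\mid D]^2\big]\ge\E R^2/\kappa_{n,k}.
\]

Let $d$ attain the maximum in \eqref{eq:l2}. Equality holds if the observations are fair signs and $\psi(x,Y)$ is $x$ times the elementary symmetric polynomial of degree $d-1$ in $Y$, because then $H_{B,i}=\bar H_B$.

Finally, $U_d$ is not constant. It can be positive because $d\le m+1$. It can be zero because, for $b\ge3$, the integer $d$ is a sum of at most $k$ integers between $2$ and $b$.

\subsection{The Constant}

We maximize $(\E U_d)^2/\E U_d^2$ over $d$. For $d=2$, this ratio is $(n-b)/(n-1)$, which gives the value $(n-1)/(b-1)$ in \eqref{eq:l2}. In general, the ratio is at most $\E U_d\le d(1-1/(2k))^{d-1}$, so only boundedly many $d$ matter. For fixed $d$, the fold labels of $[d]$ are asymptotically independent, and the ratio converges to
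\[
\varrho_d=\frac{d(1-1/k)^{d-1}}{1+(d-1)(1-t)^{d-2}},\qquad t=\frac1{k-1},
\]
where $0^0=1$. For $k\ge4$, it suffices to show that $\varrho_d<\varrho_2$ for $d\ge3$. With $p=d-2\ge1$, this reads
\begin{equation}\label{eq:target}
(p+2)(1-1/k)^p-(p+1)(1-t)^p<1 .
\end{equation}
Multiplying by $(1+t)^p=(1-1/k)^{-p}$ and using $(1-t^2)^p\ge1-pt^2$, it is enough that $p(p+1)t^2<(1+t)^p-1$. Keep three terms of the binomial expansion and set $x=pt$. It is then enough that
\[
x^2-3(1+t)x+6-9t+2t^2>0 .
\]
The discriminant is $t^2+54t-15$, which is negative for $k\ge5$.

For $k=4$, direct evaluation shows that the left side of \eqref{eq:target} is below $0.93$ for $p\le8$. For $p\ge9$, its first term is below $0.83$.

For $k=3$, the values $\varrho_2,\dots,\varrho_6$ are $2/3$, $2/3$, $128/189$, $160/243$, and $1024/1701$, and $\varrho_d\le d(2/3)^{d-1}<2/3$ for $d\ge7$. The maximum is $128/189$. For $k=2$, we have $\varrho_2=1/2$ and $\varrho_d=d2^{1-d}$ for $d\ge3$, with maximum $3/4$. These give the stated limits.\qed

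\section{Proofs for Section \ref{sec:certificate}}\label{app:main}

\subsection{Preliminaries}

As $|\psi|\le1$, we have $\|f(Y)\|\le1$ and $|f(Y)(z)|\le2$. Let $A$ be any measurable, permutation-invariant set of data sets such that
\begin{equation}\label{eq:A}
\PP\big\{D\in A,\ \sqrt n\,|a(\sr,D)-a(\sr',D)|\ge\varepsilon\big\}\le\varepsilon .
\end{equation}
The set $A_\varepsilon$ qualifies. Under the hypothesis of Theorem \ref{thm:stable}, so does the set of all data sets. By exchangeability, \eqref{eq:A} also holds with any fixed cross-split in place of $\sr$. We write $\E_AX=\E[X\I_A]$ and $\PP_A(B)=\PP(A\cap B)$. These quantities are not divided by $\PP(A)$.

We use three lemmas, which are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:rectangle}
Let $1\le c\le b/4$. Let $\mathsf u_0,\mathsf u_1,\mathsf v_0,\mathsf v_1,\mathsf y$ be disjoint subsets of $[n]$, where the first four have size $c$ and the last has size $m-2c$. Then
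\[
\E_A\Big\|\sum_{p,q\in\{0,1\}}(-1)^{p+q}f(D_{\mathsf y\cup\mathsf u_p\cup\mathsf v_q})\Big\|\lesssim\varepsilon .
\]
\end{lemma}

\begin{lemma}\label{lem:agree}
Let $X=(X_1,\dots,X_N)$ be i.i.d., and let $A$ be any event determined by $X$ with positive probability. Let $M\le(1-1/k)N$, and let $F$ be a symmetric measurable function of $M$ arguments with values in the unit ball of a separable Hilbert space. If $J$ and $J'$ are independent uniform subsets of $[N]$ of size $M$, independent of $X$, then
\[
\E_A\big\|F(X_J)-\E[F(X_J)\mid A]\big\|\lesssim\Big(\E_A\|F(X_J)-F(X_{J'})\|+e^{-N/(2k^2)}\Big)^{\gamma},
\]
where $\gamma=1/(8k)$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $h(x)=(|x|-4)_+^2$. If $S$ is a sum of $L$ i.i.d.\ symmetric, square-integrable real variables, then $\E S^2\lesssim\ell^{-1}+e^\ell\,\E h(S)$ for each integer $1\le\ell\le L$.
\end{lemma}

We condition on $\sr$. We may assume that $\varepsilon$ is below a constant depending on $k$. Otherwise, both theorems are immediate from $\E\Delta^2\le k$, $\hat\sigma\le1$, and $\|f\|\le1$. Set
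\[
L=\lfloor\varepsilon^{-\gamma^2/5}\rfloor,\qquad c=\lfloor b/(L+1)\rfloor,\qquad N=kL,\qquad M=(k-1)L .
\]
As $\varepsilon\ge n^{-1/2}$, the integer $L$ is large but at most $n^{1/10}$, and $1\le c\le b/4$. Also, $\log(1/\varepsilon)\lesssim\log L$ and $e^{-(N-1)/(2k^2)}\lesssim\varepsilon$.

In each fold, mark $L$ disjoint blocks of $c$ indices. Call them \emph{free}, and let $C_1,\dots,C_N$ be their data. Call the other observations \emph{frozen}, and let $\cF$ be the $\sigma$-field that they generate. Each fold has between $c$ and $c+L$ frozen observations, which is a fraction $\lesssim1/L$ of the fold.

\subsection{An Additive Approximation}\label{app:additive}

Fix a fold $j$, and let $C_0$ be a block of $c$ frozen observations in that fold. For $J\subseteq\{0,\dots,N\}$ of size $M$, let $F_J$ be $f$ evaluated at the blocks $(C_i)_{i\in J}$ together with the frozen observations outside fold $j$. The fitted score $f_j=f(D_{\tilde\sfs_j})$ equals $F_{J_j}$, where $J_j$ indexes the free blocks outside fold $j$. Permuting $C_0,\dots,C_N$ changes neither the law of $D$ nor the event $A$. We abbreviate $J\cup\{i\}$ to $J+i$.

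\medskip\noindent\emph{Step 1: The contribution of a block.}
For $i\in[N]$ and $J\subseteq[N]\setminus\{i\}$ of size $M-1$, put $K_i(J)=F_{J+i}-F_{J+0}$. Changing one element of $J$ changes $K_i(J)$ by an alternating sum of the form in Lemma \ref{lem:rectangle}. Any two such sets are joined by fewer than $M$ changes, so $\E_A\|K_i(J)-K_i(J')\|\lesssim L\varepsilon$. Define
\[
\lambda(C_i)=\frac{\E[K_i(J)\I_A\mid\cF,C_i]}{\PP(A\mid\cF,C_i)},
\]
with $0/0=0$. By symmetry, $\lambda$ is a single function of a block and of the frozen data, which does not depend on $i$ or $J$. It satisfies $\|\lambda\|\le2$ and is bounded pointwise by $4$. Apply Lemma \ref{lem:agree} to $K_i/2$ and the other $N-1$ free blocks, conditional on $\cF$ and $C_i$. Jensen's inequality and symmetry give, for each $i$ and $J$,
\begin{equation}\label{eq:step1}
\E_A\|K_i(J)-\lambda(C_i)\|\lesssim(L\varepsilon)^\gamma\le L^{-3}.
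\end{equation}

\medskip\noindent\emph{Step 2: The intercept.}
For $J\subseteq[N]$ of size $M$, put $H_J=F_J-\sum_{i\in J}\lambda(C_i)$, so that $\|H_J\|\le3M$. For a set $J$ of size $M-1$, we have
\[
H_{J+i}-H_{J+l}=\big(K_i(J)-\lambda(C_i)\big)-\big(K_l(J)-\lambda(C_l)\big).
\]
Thus, $\E_A\|H_J-H_{J'}\|\lesssim L(L\varepsilon)^\gamma$ for all $J$ and $J'$ of size $M$. Apply Lemma \ref{lem:agree} to $H_J/(3M)$, conditional on $\cF$. This gives an $\cF$-measurable $\mu$, with $\|\mu\|\le3M$, such that the residual
\[
\rho_J=F_J-\mu-\sum_{i\in J}\lambda(C_i)
\]
satisfies $\E_A\|\rho_J\|\lesssim L(L\varepsilon)^{\gamma^2}\le L^{-3}$. Since $\|\rho_J\|\lesssim L$,
\begin{equation}\label{eq:additive}
\E_A\|\rho_J\|^2\lesssim L^{-2}.
\end{equation}

\medskip\noindent\emph{Step 3: Two consequences of boundedness.}
For $l\in[L]$, put $d_l=\lambda(C_l)-\lambda(C_{L+l})$. Let $\omega$ be a vector of $L$ independent fair signs, and let $\E_\omega$ average over it. Let $J(\omega)$ contain $l$ if $\omega_l=1$ and $L+l$ otherwise, together with $2L+1,\dots,N$. Then $|J(\omega)|=M$ and
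\begin{equation}\label{eq:signs}
\sum_l\omega_ld_l=F_{J(\omega)}-F_{J(-\omega)}-\rho_{J(\omega)}+\rho_{J(-\omega)} .
\end{equation}
The difference of the first two terms is bounded pointwise by $4$. Hence, by \eqref{eq:additive},
\begin{equation}\label{eq:Lambda}
\E_A\Lambda\lesssim L^{-2},\quad\text{where}\quad\Lambda=\E_\omega\int h\Big(\sum_l\omega_ld_l(z)\Big)dP(z).
\end{equation}

Taking squared norms in \eqref{eq:signs} gives $\E_A\sum_l\|d_l\|^2\lesssim1$, so $\E_A\|d_1\|^2\lesssim1/L$. Let $J$ be a set of $M-1$ free blocks that avoids $1$ and $L+1$. The integrand in \eqref{eq:step1} is bounded, so that estimate also holds for squared norms, and $\E_A\|F_{J+1}-F_{J+(L+1)}\|^2\lesssim1/L$. Exchanging $C_{L+1}$ with $C_0$ turns this into $\E_A\|K_1(J)\|^2\lesssim1/L$. Using \eqref{eq:step1} again, and symmetry,
\begin{equation}\label{eq:small}
\E_A\|\lambda(C_i)\|^2\lesssim1/L\quad\text{for each }i\in[N].
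\end{equation}

\subsection{Only Rare Blocks Matter}

Carry out Section \ref{app:additive} for each fold $j$, obtaining $\lambda_j$, $\mu_j$, and $\rho_j=\rho_{J_j}$. Call a value $x$ of a block \emph{rare} if $\max_j\|\lambda_j(x)\|>L^{-1/4}$, and \emph{common} otherwise. Let $\pi=\PP\{C_1\text{ is rare}\mid\cF\}$.

\medskip\noindent\emph{Step 4: Rare blocks are rare.}
Let $\hat\pi$ be the fraction of free blocks that are rare. By \eqref{eq:small} and Markov's inequality, $\E_A\hat\pi\lesssim L^{-1/2}$. Since $\E|\hat\pi-\pi|\le N^{-1/2}$, we have $\E_A\pi\lesssim L^{-1/2}$, and so
\begin{equation}\label{eq:rare}
\PP_A\{\pi>L^{-1/4}\}\lesssim L^{-1/4}.
\end{equation}

\medskip\noindent\emph{Step 5: Common blocks contribute little.}
Fix $j$. Let $\tilde d_l$ equal $d_l$ if $C_l$ and $C_{L+l}$ are both common, and zero otherwise. Given $\cF$, these variables are i.i.d., with norm at most $2L^{-1/4}$. Define $\tilde\Lambda$ as in \eqref{eq:Lambda} with $\tilde d_l$ in place of $d_l$, and put
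\[
\nu_j=\E[\tilde\Lambda\mid\cF],\qquad V_j=L\,\E[\|\tilde d_1\|^2\mid\cF].
\]
The function $h$ is convex with a $2$-Lipschitz derivative, so
\[
0\le\tfrac12\big(h(x+y)+h(x-y)\big)-h(x)\le y^2 .
\]
Thus, $\tilde\Lambda\le\Lambda$, and deleting the $l$th term changes $\tilde\Lambda$ by at most $\|\tilde d_l\|^2$. The Efron--Stein inequality and the bound $x^2\le32+2h(x)$ give
\[
\Var(\tilde\Lambda\mid\cF)\le L\,\E[\|\tilde d_1\|^4\mid\cF]\le4L^{-1/2}V_j\le4L^{-1/2}(32+2\nu_j).
\]
If $\nu_j>L^{-1/8}$, then $\PP\{\tilde\Lambda\le\nu_j/2\mid\cF\}\lesssim L^{-1/4}$ by Chebyshev's inequality. By \eqref{eq:Lambda}, we also have $\PP_A\{\tilde\Lambda>L^{-1/8}/2\}\lesssim L^{-1}$. Therefore,
\begin{equation}\label{eq:nu}
\PP_A\{\nu_j>L^{-1/8}\}\lesssim L^{-1/4}.
\end{equation}
Apply Lemma \ref{lem:tail} to $\sum_l\omega_l\tilde d_l(z)$, conditional on $\cF$, with $\ell=\lceil(\log L)/16\rceil$, and integrate over $z$. On the event $\nu_j\le L^{-1/8}$, this gives
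\begin{equation}\label{eq:V}
V_j\lesssim\ell^{-1}+e^\ell\nu_j\lesssim1/\log L .
\end{equation}

\medskip\noindent\emph{Step 6: A learner that reads only rare free blocks.}
Define the events
\[
B=\{\pi\le L^{-1/4},\ \max_j\nu_j\le L^{-1/8}\},\qquad B_j=B\cap\{\|\rho_j\|\le L^{-1/2}\}.
\]
Let $\cF_j$ be generated by $\cF$ and the free blocks outside fold $j$. Then $B\in\cF$ and $B_j\in\cF_j$. By \eqref{eq:additive}, \eqref{eq:rare}, and \eqref{eq:nu},
\begin{equation}\label{eq:bad}
\PP(A\setminus B_j)\lesssim L^{-1/4}.
\end{equation}

Let $\lambda_j^\circ(x)=\lambda_j(x)$ if $x$ is rare. If $x$ is common, let $\lambda_j^\circ(x)$ be the mean of $\lambda_j(C_1)$, given $\cF$ and given that $C_1$ is common. Let $\Pi$ be the metric projection in $L^2(P)$ onto the closed convex set of mean-zero functions bounded by $2$. This map is $1$-Lipschitz and fixes $f_j$. Put
\[
f_j^\circ=\Pi\Big(\mu_j+\sum_{i\in J_j}\lambda_j^\circ(C_i)\Big),\qquad
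\Xi_j=\sum_{i\in J_j}\big(\lambda_j(C_i)-\lambda_j^\circ(C_i)\big).
\]
Then $f_j^\circ$ is $\cF_j$-measurable and $\|f_j-f_j^\circ\|\le\|\rho_j\|+\|\Xi_j\|$.

Given $\cF$, the summands $\xi_i$ of $\Xi_j$ are independent and centered, with norm at most $2L^{-1/4}$. On $B$, their total variance is $MV_j/(2L(1-\pi))\lesssim1/\log L$, by \eqref{eq:V}. The elementary bound $\E\|\sum_i\xi_i\|^4\le3(\sum_i\E\|\xi_i\|^2)^2+\sum_i\E\|\xi_i\|^4$ then yields
\begin{equation}\label{eq:close}
\E\big[\I_{B_j}\|f_j-f_j^\circ\|^4\big]\lesssim1/\log^2L .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Take $A=A_\varepsilon$. Let $\cG$ be generated by $\cF$, the positions of the rare free blocks, and their values. Each $f_j^\circ$ is $\cG$-measurable.

Draw fresh independent blocks $\hat C_1,\dots,\hat C_N$ from $P^c$. Set $C_l^*=C_l$ if both $C_l$ and $\hat C_l$ are common, and $C_l^*=\hat C_l$ otherwise. Given $\cG$, the blocks $C_l^*$ are i.i.d.\ with law $P^c$. Indeed, if $C_l$ is rare, then $C_l^*=\hat C_l$. If it is common, then the construction replaces a common value of $\hat C_l$ by another draw from the same conditional law. Moreover, given $\cF$, the pairs $(C_l,C_l^*)$ are independent and $\PP\{C_l\ne C_l^*\mid\cF\}\le2\pi$.

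Let $D_i^*$ denote the observations in the new blocks, and let $\mathsf t_j$ be the free indices in fold $j$. Define
\[
\Delta^*=\frac1{\sqrt n}\sum_j\sum_{i\in\mathsf t_j}f_j^\circ(D_i^*),\qquad
\sigma_\circ^2=\frac{Lc}{n}\sum_j\|f_j^\circ\|^2 .
\]

\medskip\noindent\emph{Comparing $\Delta$ with $\Delta^*$.}
The difference $\Delta-\Delta^*$ is the sum over $j$ of
\[
\frac1{\sqrt n}\sum_{i\in\sfs_j\setminus\mathsf t_j}f_j(D_i)
+\frac1{\sqrt n}\sum_{i\in\mathsf t_j}(f_j-f_j^\circ)(D_i)
+\frac1{\sqrt n}\sum_{i\in\mathsf t_j}\big(f_j^\circ(D_i)-f_j^\circ(D_i^*)\big).
\]
Conditioning on $D_{\tilde\sfs_j}$ shows that the first term has second moment $\lesssim1/L$. For the other two, condition on $\cF_j$. The second term has conditional second moment at most $\|f_j-f_j^\circ\|^2$. The third is a sum over $L$ blocks of independent centered variables. By Cauchy--Schwarz, each has conditional variance $\lesssim(c/n)\sqrt\pi$, so the total is $\lesssim L^{-1/8}$ on $B_j$.

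Both of the last two terms have fourth moment $\lesssim1$. By \eqref{eq:bad} and Cauchy--Schwarz, the event $A\setminus B_j$ contributes $\lesssim L^{-1/8}$ to their second moments. Together with \eqref{eq:close}, this gives
\begin{equation}\label{eq:one}
\E_A(\Delta-\Delta^*)^2\lesssim1/\log L .
\end{equation}

\medskip\noindent\emph{Normal approximation.}
We use the Berry--Esseen inequality in the Wasserstein distance: if $X_i$ are independent and centered with total variance $s^2>0$, then the $1$-Wasserstein distance between $\sum_iX_i$ and $N(0,s^2)$ is at most a universal constant times $s^{-2}\sum_i\E|X_i|^3$ (Chen et al., 2011, Chapter 4).

Given $\cG$, the variable $\Delta^*$ is such a sum, with variance $\sigma_\circ^2$ and terms bounded by $2/\sqrt n$. The randomized quantile transform, conditional on $\cG$, therefore gives a standard normal $Z$ with $\E|\Delta^*-\sigma_\circ Z|\lesssim n^{-1/2}$. The difference has fourth moment $\lesssim1$, so H\"older's inequality gives
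\begin{equation}\label{eq:two}
\E(\Delta^*-\sigma_\circ Z)^2\lesssim n^{-1/3}.
\end{equation}

\medskip\noindent\emph{The standard error.}
Let $\sigma^2=k^{-1}\sum_j\|f_j\|^2$. Conditioning on each training sample gives $\E(\hat\sigma-\sigma)^4\le\E(\hat\sigma^2-\sigma^2)^2\lesssim1/n$. Also, $|\sigma-\sigma_\circ|\lesssim\sum_j\|f_j-f_j^\circ\|+1/L$. By \eqref{eq:bad} and \eqref{eq:close}, we have $\E_A(\hat\sigma-\sigma_\circ)^4\lesssim1/\log^2L$. Cauchy--Schwarz gives
\[
\E_A\big[(\hat\sigma-\sigma_\circ)^2Z^2\big]\lesssim1/\log L .
\]
Combining this with \eqref{eq:one} and \eqref{eq:two} proves \eqref{eq:main}.\qed

\subsection{Proof of Corollary \ref{cor:check}}

If $D\notin A_\varepsilon$, then each of $\lfloor g/2\rfloor$ disjoint pairs of cross-splits violates the check with conditional probability above $\varepsilon$, independently. The check is then passed with probability at most $e^{-\varepsilon\lfloor g/2\rfloor}$. If $D\in A_\varepsilon$ and $|\Delta|>z_{1-\alpha/2}\hat\sigma+t$, then either $|Z|>z_{1-\alpha/2}$ or $|\Delta-\hat\sigma Z|>t$. Apply Markov's inequality and \eqref{eq:main}.\qed

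\subsection{Proof of Theorem \ref{thm:stable}}

Take $A$ to be the set of all data sets and fix $j$. Apply Lemma \ref{lem:tail} as in \eqref{eq:V}, but to the untruncated variables $d_l$. By \eqref{eq:Lambda},
\[
2L\,\E\big\|\lambda(C_1)-\E[\lambda(C_1)\mid\cF]\big\|^2=L\,\E\|d_1\|^2\lesssim1/\log L .
\]
By \eqref{eq:additive}, the mean squared distance from $f_j$ to the $\cF$-measurable function $\mu+M\E[\lambda(C_1)\mid\cF]$ is $\lesssim1/\log L$. Hence, $\E\|f_j-\E[f_j\mid\cF]\|^2\lesssim1/\log L$.

At most half of the training observations are frozen. The conditional expectations of $f_j-\phi$ given two disjoint, equally large sets of training observations are orthogonal and have equal norms. Bessel's inequality thus gives $\E\|\E[f_j\mid\cF]-\phi\|^2\le\frac12\E\|f_j-\phi\|^2$. By Pythagoras, $\E\|f_j-\phi\|^2\le2\E\|f_j-\E[f_j\mid\cF]\|^2$.\qed

\section{Proof of Theorem \ref{thm:sharp}}

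\subsection{Part (i)}

Use the score \eqref{eq:example}, whose moments are bounded uniformly in $n$. As $n\to\infty$, the fold sums divided by $\sqrt b$ converge in law to independent standard normal variables $G_1,\dots,G_k$. With $W_j=(k-1)^{-1/2}\sum_{l\ne j}G_l$, the pair $(\Delta,\hat\sigma^2)$ converges in law to
\[
\Delta_\infty=k^{-1/2}\sum_jG_j(1+\tau W_j),\qquad\sigma_\infty^2=k^{-1}\sum_j(1+\tau W_j)^2 .
\]
Let $G=k^{-1/2}\sum_jG_j$ and $Q=(\sum_jG_j^2-G^2)/(k-1)$. These are independent, and $\E Q=1$. With $u=\tau\sqrt{1-1/k}$, expanding gives
\[
\Delta_\infty=G(1+uG)-uQ,\qquad\sigma_\infty^2=(1+uG)^2+\frac{u^2Q}{k-1} .
\]
As $u\to0$, we have $|G|\le u^{-1/4}$ and $Q\le u^{-1/4}$ outside an event of probability $o(u)$. In that case, $\sigma_\infty>1/2$ and $\Delta_\infty/\sigma_\infty=G-uQ+O(u^{3/2})$. Consequently,
\begin{align}
\PP\{\Delta_\infty<-z_{1-\alpha}\sigma_\infty\}&=\alpha+u\,\Phi'(z_{1-\alpha})+o(u),\label{eq:cover}\\
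\E\sin(\Delta_\infty/\sigma_\infty)&=-ue^{-1/2}+o(u).\label{eq:sin}
\end{align}
Part (i) follows from \eqref{eq:cover} with a small fixed $\tau$.

\subsection{Part (ii)}

Define $\tau$ by $4ke^{-1/(2\tau^2)}=\varepsilon^2$. Then $u^2$ has order $1/\log(1/\varepsilon)$ and $\varepsilon=o(u)$. In \eqref{eq:example}, replace $w$ by $\tilde w=w\,\I\{|w|\le1/\tau\}$. For large $n$, the new score is bounded by $3$. We divide it by $3$ at the end, which changes only constants below.

By Hoeffding's inequality, the truncation affects some fold of $\sr$ or $\sr'$ with probability at most $\varepsilon^2$. Thus, $\PP\{a(\sr,D)\ne a(\sr',D)\}\le\varepsilon^2$, and $\PP\{D\notin A_\varepsilon\}\le\varepsilon$ by Markov's inequality. The coverage claim follows from \eqref{eq:cover}. Also, $\E\|f(Y)-\phi\|^2=\tau^2\E\tilde w^2\ge\tau^2/2$ for small $\tau$.

Finally, any standard normal $Z$ has $\E\sin Z=0$. Setting $\Delta/\hat\sigma=0$ when $\hat\sigma=0$, we obtain
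\[
|\E\sin(\Delta/\hat\sigma)|\le2\,\E\big[(\Delta-\hat\sigma Z)^2\I\{D\in A_\varepsilon\}\big]^{1/2}+2\varepsilon+2\,\PP\{\hat\sigma<1/2\}.
\]
For small $\varepsilon$ and large $n$, the left side is at least $u/2$ by \eqref{eq:sin}, and the last two terms sum to at most $u/4$. The expectation on the right is therefore at least $u^2/64$.\qed

\section{Proofs of the Lemmas in Appendix \ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:rectangle}}

Let $\mathsf e$ contain the remaining $b-2c\ge b/2$ indices. Split $\mathsf y$ into two sets $\mathsf y_2,\mathsf y_3$ of size $b-c$ and $k-3$ sets of size $b$. Let $\sr_{pq}$ be the cross-split whose first three folds are
\[
\mathsf e\cup\mathsf u_{1-p}\cup\mathsf v_{1-q},\qquad\mathsf y_2\cup\mathsf u_p,\qquad\mathsf y_3\cup\mathsf v_q,
\]
and whose other folds are the remaining pieces of $\mathsf y$. Put $X=\sqrt n\sum_{p,q}(-1)^{p+q}a(\sr_{pq},D)$. Comparing each of the four estimates with $a(\sr',D)$ in \eqref{eq:A} gives $\PP_A\{|X|\ge4\varepsilon\}\le4\varepsilon$.

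Every fold but the first is unchanged by $p$ or by $q$, so its statistic cancels from $X$. Let $\partial$ be the alternating sum in the statement. Then
\[
X=n^{-1/2}\sum_{i\in\mathsf e}\partial(D_i)+X_0,
\]
where $\partial$ and $X_0$ are determined by $D_{\tilde{\mathsf e}}$. Given these observations, the variables $\partial(D_i)$ are i.i.d., centered, and bounded by $8$, with variance $\|\partial\|^2$. The classical Berry--Esseen inequality gives
\[
\|\partial\|\cdot\PP\{|X|<4\varepsilon\mid D_{\tilde{\mathsf e}}\}\lesssim\varepsilon+n^{-1/2}\le2\varepsilon .
\]
As $\|\partial\|\le4$, we conclude that $\E_A\|\partial\|\le16\varepsilon+\E[\|\partial\|\,\I\{|X|<4\varepsilon\}]\lesssim\varepsilon$.\qed

\subsection{Proof of Lemma \ref{lem:agree}}

Let $q=1/(4k)$. Starting from one i.i.d.\ vector, form $X$ and $X'$ independently, each by redrawing every coordinate with probability $q$. We first show that, for all measurable sets $A_0$ and $A_1$,
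\begin{equation}\label{eq:rhc}
\PP\{X\in A_0,\ X'\in A_1\}\ge\big(\PP(A_0)\PP(A_1)\big)^{1/q}.
\end{equation}
This is a case of reverse hypercontractivity (Mossel et al., 2013); see Liu et al.\ (2020) for the logarithmic form used here.

Let $\mathcal K$ be the averaging operator for the redrawing. We claim that
\begin{equation}\label{eq:log}
\E\log\mathcal Kw\ge q^{-1}\log\E w^q
\end{equation}
for functions $w$ bounded away from zero and infinity. For one coordinate, normalize so that $\E w=1$. Then $\mathcal Kw=(1-q)w+q$, and it suffices to integrate
\[
\log\big((1-q)x+q\big)\ge\frac{x^q-1}{q}-q(x-1)
\]
and use $\log y\le y-1$. The two sides of this display agree at $x=1$. Their difference has derivative $(1-q)/y+q-x^{q-1}$, where $y=(1-q)x+q$. For $x\ge1$, this is nonnegative by $y\le x$ and the AM--GM inequality. For $x\le1$, it is nonpositive because $y\ge x^{1-q}$ and $x^{q-1}\ge1$.

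The map $w\mapsto(\E w^q)^{1/q}$ is concave, so \eqref{eq:log} extends to $N$ coordinates by induction and Jensen's inequality. It extends to indicators by monotone convergence. The left side of \eqref{eq:rhc} is
\[
\E[\mathcal K\I_{A_0}\cdot\mathcal K\I_{A_1}]\ge\exp\big(\E\log\mathcal K\I_{A_0}+\E\log\mathcal K\I_{A_1}\big),
\]
which proves \eqref{eq:rhc}.

Now let $\delta$ be the quantity in parentheses in the lemma, and put $\bar F(X)=\E[F(X_J)\mid X]$. By Jensen's inequality,
\begin{equation}\label{eq:bar}
\E_A\|F(X_J)-\bar F(X)\|\le\E_A\|F(X_J)-F(X_{J'})\| .
\end{equation}
Let $I$ be the set of coordinates redrawn in neither $X$ nor $X'$. As $(1-q)^2\ge1-1/(2k)$, Hoeffding's inequality gives $\PP\{|I|<M\}\le e^{-N/(2k^2)}$. When $|I|\ge M$, choose $J$ uniformly within $I$. Then $X_J=X'_J$, and $J$ is uniform, independent of $X$, and also independent of $X'$. By \eqref{eq:bar} and the triangle inequality,
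\begin{equation}\label{eq:near}
\E\big[\I_A(X)\I_A(X')\|\bar F(X)-\bar F(X')\|\big]\le2\delta .
\end{equation}

We transfer this bound to an independent copy $X''$ of $X$. By projection and monotone convergence, we may assume for this purpose that the Hilbert space is finite dimensional. Let $\xi$ be a standard Gaussian vector and let $U$ be uniform on $[0,2]$, independently. Color each point $x$ by the parity of $\lfloor\langle\xi,x\rangle+U\rfloor$. Two points $x$ and $y$ receive different colors with probability $\E\operatorname{dist}(\langle\xi,x-y\rangle,2\mathbb Z)$. In the unit ball, this lies between two positive universal multiples of $\|x-y\|$.

Given the coloring, split $A$ into $A_0$ and $A_1$ according to the color of $\bar F$. By \eqref{eq:rhc}, we have $\PP(A_0)\PP(A_1)\le\PP\{X\in A_0,X'\in A_1\}^q$. Average over the coloring, and use Jensen's inequality and \eqref{eq:near}, to obtain
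\[
\Gamma=\E\big[\I_A(X)\I_A(X'')\|\bar F(X)-\bar F(X'')\|\big]\lesssim\delta^q .
\]
Hence,
\[
\E_A\big\|\bar F-\E[\bar F\mid A]\big\|\le\min\{2\PP(A),\ \Gamma/\PP(A)\}\le\sqrt{2\Gamma}\lesssim\delta^\gamma .
\]
Adding \eqref{eq:bar}, and using $\delta\le3$, completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:tail}}

Discard at most half of the summands, so that their number is divisible by $\ell$. This reduces $\E S^2$ by a factor of at most two and, by convexity, does not increase $\E h(S)$. We may therefore write $S=S_1+\dots+S_\ell$ with i.i.d.\ symmetric terms.

If $\E h(S)\ge e^{-\ell}$, then $\E S^2\le32+2\E h(S)\le34e^\ell\E h(S)$. Otherwise, $\PP\{|S|>8\}\le e^{-\ell}/16$. In this case, let $p(u)=\PP\{|S_1|>u\}$.

Suppose that $8/\ell\le u\le8$, and put $j=\lceil8/u\rceil\le\min\{\ell,16/u\}$. If the first $j$ terms exceed $u$ and the rest have a nonnegative sum, then $S>8$. By symmetry, $\PP\{|S|>8\}\ge(p(u)/2)^j$. Thus, $p(u)\le2e^{-\ell u/16}$.

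Suppose that $u>8$. L\'evy's inequality for the largest summand gives
\[
\tfrac12\min\{\ell p(u),1\}\le\PP\{\max_i|S_i|>u\}\le2\PP\{|S|>u\}\le1/8 .
\]
Thus, $\ell p(u)\le4\PP\{|S|>u\}$.

Integrating over the three ranges of $u$,
\[
\E S^2=\ell\int_0^\infty2u\,p(u)\,du\le\frac{64}{\ell}+\frac{1024}{\ell}+4\,\E\big[S^2\I\{|S|>8\}\big]\le\frac{1088}{\ell}+16\,\E h(S),
\]
where the last step uses $x^2\le4h(x)$ for $|x|\ge8$.\qed

\end{document}
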